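# FROM ONE PARAMETRIC FAMILY TO ALL DENSITIES: AN $L_1$ EQUIVALENCE THEOREM FOR NONLINEAR DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an arbitrary density-valued estimate $f_n$ of a density $f$ on $R^d$, with error $J_n=\int|f_n-f|$. Suppose that replacing one of the $n$ independent observations moves at most $(1+o(1))/n$ of the mass of $f_n$. We prove that if $J_n\to0$ in probability on one coordinatewise location-scale family, for example the normal one, then $J_n\to0$ exponentially for every density. We determine all translation-invariant classes that occur as the exact set of consistency of such an estimate, and we show that the theorem fails when the constant 1 is increased. For translation-equivariant estimates that move mass $O(1/n)$, we give necessary and sufficient conditions for consistency which generalize $h\to0$ and $nh^d\to\infty$. These yield the exact conditions for universal consistency of a total variation penalized estimate on the line and of smoothing by the porous medium equation.

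*Key words and phrases.* Universal consistency, $L_1$ error, sensitivity, Korovkin theorem, taut string, nonlinear diffusion.

## 1. Introduction

Devroye (1983) discovered that the kernel estimate with a nonnegative kernel obeys an all-or-nothing law. If its $L_1$ error tends to zero in probability for one density, then it tends to zero exponentially for all densities. This happens exactly when the bandwidth satisfies $h\to0$ and $nh^d\to\infty$. His proof passes through the bandwidth and uses the convolution structure, so it does not say which other estimates behave in this way. We show that such a law follows from a single inequality on the influence of one observation.

Let $X_1,\dots,X_n$ be independent with density $f$ on $R^d$. An *estimate* is a sequence of jointly measurable functions $f_n(x)=f_n(x;X_1,\dots,X_n)$ that are probability densities in $x$ for almost every sample. Its error is $J_n=\int|f_n-f|$, and its *sensitivity* is

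$$s_n=\frac n2\max_i\ \operatorname*{ess\,sup}_{x_1,\dots,x_n,x_i'}\int\big|f_n(x;x_1,\dots,x_i,\dots,x_n)-f_n(x;x_1,\dots,x_i',\dots,x_n)\big|\,dx. \tag{1}$$

Thus one observation moves mass at most $s_n/n$. We call the estimate *contractive* if $\limsup s_n\le1$. No smaller constant is compatible with consistency at two different densities.

Histograms and estimates with nonnegative kernels have $s_n\le1$. So does every transformation of the empirical measure, linear or not, that preserves order and mass: compare both samples in (1) with the one from which the $i$th point is deleted.

An estimate is *equivariant* if translating the sample translates $f_n$ by the same vector. The *location-scale family* of a density $f_0$ consists of all translates of the densities $\sigma_1\cdots\sigma_d\,f_0(\sigma_1x_1,\dots,\sigma_dx_d)$, $\sigma_i>0$.

**THEOREM 1.** *For a contractive estimate, the following statements are equivalent.*

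(i) *There is a density $f_0$ such that $J_n\to0$ in probability for each $f$ in the location-scale family of $f_0$.*

(ii) *For every density, $J_n\to0$ in probability.*

(iii) *For every density, $J_n\to0$ almost surely.*

(iv) *For every density, every $\varepsilon>0$ and every $r<\varepsilon^2/2$, we have $P(J_n\ge\varepsilon)\le e^{-rn}$ for all large $n$.*

*If the estimate is also equivariant, these statements are equivalent to*

(v) *$J_n\to0$ in probability for the single density $f^*(x)=c_d|x|(1-|x|^2)^{-1/2}$, $|x|<1$.*

In (i)–(iv) nothing is assumed about the form of the estimate or about $f_0$. A contractive estimate designed only for normal data is therefore consistent for all data with a density. If a contractive estimate commutes with translations and with changes of scale in each coordinate, then consistency at one arbitrary density is enough, as in Devroye's theorem.

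Section 3 shows how far the theorem can be pushed. It describes the translation-invariant sets of consistency at every finite level of sensitivity, and identifies exactly the densities that can replace $f^*$ in (v). Section 4 gives the counterpart of the two bandwidth conditions for equivariant estimates with bounded $s_n$. Section 5 applies it to two nonlinear estimates.

The earlier consistency theorems known to us treat particular constructions: see Abou-Jaoude (1976) and Lugosi and Nobel (1996) for histograms, and Devroye and Györfi (1985) for kernel estimates and their variants. The step from (ii) to (iv) is the bounded difference argument of McDiarmid (1989) and Devroye (1991). The new implications are those from (i) and (v) to (ii).

Their closest relatives are the Korovkin theorems for linear contractions of Wulbert (1968), Berens and Lorentz (1974) and Bernau (1974). From that theory we take the idea that convergence spreads through lattice operations. Gal and Niculescu (2020) have a Korovkin theorem for monotone sublinear operators. Our estimates are random and are not assumed to be linear, sublinear or monotone. Moreover, they act only on densities, and the minimum of two densities is not a density. Chakraborty, Luo and Barber (2026) study the minimax cost of constraints like (1) in mean and regression estimation, using the same standard coupling bound as in our Lemma 1.

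## 2. Proof of Theorem 1

Lemma 1 records two consequences of (1). Lemmas 2 and 3 carry consistency from a translation-invariant family to the closed lattice that it generates. Lemma 4 is a two-point criterion for membership in this lattice, and Lemma 5 verifies the criterion for location-scale families.

We write $\|\cdot\|$ for the $L_1$ norm, $\lambda$ for Lebesgue measure, $\wedge$ and $\vee$ for minimum and maximum, and $\tau_zg=g(\cdot+z)$. The estimate computed from a sample with density $g$ is denoted by $T_ng$. The *set of consistency* is

$$\mathcal C=\{g:\ E\|T_ng-g\|\to0\}.$$

Since errors are at most 2, convergence in probability would define the same set.

**LEMMA 1** (Coupling and concentration). *Samples from two densities $g,g'$ can be coupled so that*

$$E\|T_ng-T_ng'\|\le s_n\|g-g'\|. \tag{2}$$

*Also, for every density and every $t>0$,*

$$P(J_n\ge EJ_n+t)\le\exp\{-nt^2/(2s_n^2)\}. \tag{3}$$

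**PROOF OF LEMMA 1.** Take independent pairs $(X_i,X_i')$ as follows. With probability $\int g\wedge g'$, the two points coincide and have density proportional to $g\wedge g'$. Otherwise they are independent, with densities proportional to $(g-g')_+$ and $(g'-g)_+$.

Pass from one sample to the other by changing one coordinate at a time. A step has an effect with probability at most $\|g-g'\|/2$. In that case the $n+1$ points involved have a joint density, so the effect is almost surely at most $2s_n/n$. This proves (2).

The Doob martingale of $J_n$ has increments whose conditional essential range has length at most $2s_n/n$. Hence (3) is McDiarmid's inequality. □

In the next two lemmas we assume that $\limsup s_n\le1+\delta$ for some $\delta\ge0$, and that $\mathcal F$ is a nonempty translation-invariant subset of $\mathcal C$. Theorem 1 needs only $\delta=0$. Since $\int g\wedge g'=1-\|g-g'\|/2$ for densities, (2) gives

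$$\liminf_n E\int T_ng\wedge T_ng'\ \ge\ \int g\wedge g'-\delta. \tag{4}$$

If $g'\in\mathcal C$, we may replace $T_ng'$ by $g'$ on the left.

**LEMMA 2** (A common part is preserved). *Let $u=g_1\wedge\dots\wedge g_k$ with all $g_j\in\mathcal F$. For every density $g\ge u$,*

$$\limsup_nE\int(u-T_ng)_+\le(2k+1)\delta.$$

**PROOF OF LEMMA 2.** We complete $u$ to a density by placing the missing mass far away. Put $p=\int u$, fix $\eta>0$, and take an integer $N\ge1/\eta$. By translating one member of $\mathcal F$, we find $e_1,\dots,e_N\in\mathcal F$ and disjoint balls $B_1,\dots,B_N$ such that

$$\int_{B_l^c}e_l\le\eta,\qquad\int_{B_l}g_j\le\eta\qquad\text{for all }l,j.$$

Fix $l$, and let $v=u+(1-p)e_l$ and $V=T_nv$. As $\int v\wedge e_l\ge1-p$, inequality (4) shows that $E\int_{B_l}V\ge1-p-\eta-\delta-o(1)$. Equivalently,

$$E\int_{B_l^c}V\le p+\eta+\delta+o(1).$$

As $v\wedge g_j\ge u$, inequality (4) also gives

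$$E\int_{B_l^c}V\wedge g_j\ge p-\eta-\delta-o(1).$$

Subtract the second bound from the first, and use $(V-u)_+\le\sum_j(V-g_j)_+$. We obtain

$$E\int_{B_l^c}(V-u)_+\le2k(\eta+\delta)+o(1). \tag{5}$$

Now couple $G=T_ng$ with $V$. We have $G\wedge V\le G\wedge u+(V-u)_+$ on $B_l^c$, and $G\wedge V\le G$ on $B_l$. Since $g\wedge v\ge u$, it follows from (4) and (5) that

$$p-\delta\le E\int G\wedge u+2k(\eta+\delta)+E\int_{B_l}G+o(1).$$

The law of $G$ does not depend on $l$, and the balls are disjoint. The average over $l$ of the last expectation is therefore at most $1/N\le\eta$. Hence

$$E\int(u-G)_+=p-E\int G\wedge u\le(2k+1)(\eta+\delta)+o(1).$$

Let $\eta\downarrow0$. □

Let $\mathcal L(\mathcal F)$ be the $L_1$ closure of the set of functions obtained from $\mathcal F$ by finitely many operations $\wedge$ and $\vee$. It is a translation-invariant lattice. By dominated and monotone convergence, it is closed under countable infima and under increasing limits with bounded integrals.

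**LEMMA 3** (Consistency spreads to the lattice). *For every density $g\in\mathcal L(\mathcal F)$ and every $\eta>0$, there is a constant $C$, depending only on $g$, $\mathcal F$ and $\eta$, such that*

$$\limsup_nE\|T_ng-g\|\le12\eta+C\delta.$$

*In particular, $g\in\mathcal C$ when $\delta=0$.*

**PROOF OF LEMMA 3.** Choose a finite lattice combination $w$ of members of $\mathcal F$ with $\|w-g\|\le\eta$. The function $z\mapsto\int w\wedge\tau_zw$ is continuous and vanishes at infinity. So if $\int w>1$, we may replace $w$ by some $w\wedge\tau_zw$ with integral 1, at a cost of $\int w-1\le\eta$ in norm. In either case we now have $\int w\le1$ and $\|w-g\|\le2\eta$.

The density $g'=w+(1-\int w)g$ satisfies $g'\ge w$, $\|g'-w\|\le2\eta$ and $\|g'-g\|\le4\eta$. By distributivity, $w$ is a finite maximum of finite minima of members of $\mathcal F$. Applying Lemma 2 to each minimum gives

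$$\limsup_n E\int(w-T_ng')_+\le C_1\delta,$$

where $C_1$ depends only on this representation of $w$. Furthermore,

$$\|T_ng'-g'\|=2\int(g'-T_ng')_+\le4\eta+2\int(w-T_ng')_+.$$

By (2) and the triangle inequality,

$$\limsup_n E\|T_ng-g\|\le4\eta(1+\delta)+(4\eta+2C_1\delta)+4\eta.\qquad\square$$

Define the *profile* of a density $g$ by

$$\Pi(g)=\big\{(z,a,b)\in R^d\times(0,\infty)^2:\ \lambda\{x:\ g(x)>a,\ g(x+z)<b\}>0\big\},$$

and put $\Pi(\mathcal F)=\bigcup_{f\in\mathcal F}\Pi(f)$. Every profile is contained in

$$\Omega=\{(z,a,b)\in R^d\times(0,\infty)^2:\ z\ne0\text{ or }a<b\}.$$

The next lemma uses the covering argument from the lattice form of the Stone–Weierstrass theorem (Stone, 1948). The members of $\mathcal F$ may be nowhere continuous, so we first regularize them by taking medians of translates. This operation does not leave the lattice.

**LEMMA 4** (Two-point criterion). *Let $\mathcal F$ be any translation-invariant family of densities, and let $g$ be a density with $\Pi(g)\subset\Pi(\mathcal F)$. Then $g\in\mathcal L(\mathcal F)$.*

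**PROOF OF LEMMA 4.** Write $\mathcal L=\mathcal L(\mathcal F)$, and let $\Lambda$ be the set of Lebesgue points of $g$.

*Step 1.* Let $x,y\in\Lambda$, possibly equal, and let $0<a<g(x)$ and $b>g(y)$. We construct $u\in\mathcal L$ with $u\ge a$ almost everywhere near $x$ and $u\le b$ almost everywhere near $y$.

The set $\{t:\ g(x+t)>a,\ g(y+t)<b\}$ has density one at the origin, so $(y-x,a,b)\in\Pi(g)$. Consequently, for some $f\in\mathcal F$, the set

$$D=\{t:\ f(x+t)>a,\ f(y+t)<b\}$$

has positive measure. Its measure is at most $1/a$.

Let $t_1,t_2,\dots$ be independent and uniform on $D$, and let $m_N$ be the pointwise median of $\tau_{t_1}f,\dots,\tau_{t_{2N+1}}f$. A median is a maximum of minima, so $m_N\in\mathcal L$. A median of nonnegative numbers is at most twice their mean, so $\int m_N\le2$. Hence $u=\liminf m_N$ belongs to $\mathcal L$.

By continuity of translation in $L_1$, we have $P(t_1+\xi\in D)>1/2$ for all $\xi$ in a neighborhood of the origin. For each such $\xi$, the strong law of large numbers gives $u(x+\xi)\ge a$ and $u(y+\xi)\le b$ almost surely. By Fubini's theorem, almost every realization of $u$ has the required property.

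*Step 2.* Let $A,B$ be nonempty compact subsets of $\Lambda$ such that the restrictions of $g$ to $A$ and to $B$ are continuous, and $g>0$ on $A$. Given $\eta\in(0,1)$ and $\gamma>0$, we construct $w\in\mathcal L$ with

$$w\ge(1-\eta)g\ \text{ a.e. on }A,\qquad w\le g+\gamma\ \text{ a.e. on }B. \tag{6}$$

For $x\in A$ and $y\in B$, apply Step 1 with $a=(1-\eta/2)g(x)$ and $b=g(y)+\gamma/2$. The resulting function $u_{xy}$ satisfies the first inequality of (6) in a relative neighborhood of $x$ in $A$, and the second in a relative neighborhood of $y$ in $B$.

For fixed $x$, cover $B$ by finitely many of the latter neighborhoods, and let $u_x$ be the minimum of the corresponding $u_{xy}$. It satisfies the first inequality near $x$ and the second on all of $B$. By compactness of $A$, the maximum of finitely many $u_x$ satisfies (6).

*Step 3.* By Lusin's theorem, choose $A$ as in Step 2 with $\int_{A^c}g\le\eta$. Step 2 provides $W\in\mathcal L$ with $W\ge(1-\eta)g$ a.e. on $A$. Next choose $B$ as in Step 2, of positive measure, with $\int_{B^c}W\le\eta$. Let $w$ satisfy (6) with $\gamma=\eta/\lambda(B)$. Then

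$$\int(g-w\wedge W)_+\le2\eta,\qquad\int(w\wedge W-g)_+\le2\eta.$$

Since $\eta$ is arbitrary and $\mathcal L$ is closed, $g\in\mathcal L$. □

**LEMMA 5** (Full profiles). *The location-scale family of any density $f_0$ has profile $\Omega$. Also, $\Pi(f^*)=\Omega$.*

**PROOF OF LEMMA 5.** Fix $(z,a,b)\in\Omega$. If $z=0$, take a positive point of the essential range of $f_0$, and choose the scale so that this point is carried into $(a,b)$.

If $z\ne0$, let $I=\{i:z_i\ne0\}$ and $k=|I|$. Choose $c>0$ and a bounded set $D$ of positive measure on which $f_0\ge c$. For $\rho>0$ and $s\in[1,2]^I$, let $f$ be the rescaled density with $\sigma_i=\rho s_i$ for $i\in I$ and $\sigma_i=1$ otherwise. Write $\sigma x$ for the coordinatewise product. Whenever $w=\sigma x\in D$,

$$f(x)\ge\rho^kc,\qquad f(x+z)\le(2\rho)^kf_0(w+\sigma z).$$

Regard $R^I$ as a coordinate subspace of $R^d$. The substitution $y=\sigma z$ gives

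$$\int_{[1,2]^I}\int_D(2\rho)^kf_0(w+\sigma z)\,dw\,ds\le\frac{2^k}{\prod_{i\in I}|z_i|}\int_D\int_{y\in R^I,\ |y|\ge\rho|z|}f_0(w+y)\,dy\,dw.$$

Without the restriction on $|y|$, the integral on the right is finite because $D$ is bounded. So the right side tends to zero as $\rho\to\infty$. For large $\rho$ and suitable $s$, we therefore have $\rho^kc>a$, and $(2\rho)^kf_0(w+\sigma z)<b$ on a subset of $D$ of positive measure. Thus $(z,a,b)\in\Pi(f)$.

The density $f^*$ is continuous on the open unit ball and takes every positive value there, which settles the case $z=0$. If $z\ne0$, all points $x$ of the ball close enough to $z/|z|$ satisfy $f^*(x)>a$ and $f^*(x+z)=0$. □

**PROOF OF THEOREM 1.** Under (i), let $\mathcal F$ be the location-scale family of $f_0$. Under (v) and equivariance, let $\mathcal F$ consist of the translates of $f^*$. In both cases $\mathcal F\subset\mathcal C$, and $\Pi(\mathcal F)=\Omega$ by Lemma 5. Lemma 4 puts every density in $\mathcal L(\mathcal F)$, and Lemma 3 gives (ii).

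Statement (iv) follows from (ii) and (3), and (iii) follows from (iv) by the Borel–Cantelli lemma. The remaining implications are immediate. □

**REMARK 1.** The theorem is stable under small violations of contractivity. Given densities $f_0,f$ and $\varepsilon>0$, Lemma 3 supplies a $\delta>0$ with the following property. Every estimate that has $\limsup s_n\le1+\delta$ and is consistent on the location-scale family of $f_0$ satisfies $\limsup EJ_n\le\varepsilon$ at $f$.

**REMARK 2.** In the proof of (ii), contractivity was used only through

$$\limsup_nE\|T_ng-T_ng'\|\le\|g-g'\|\quad\text{for all densities }g,g', \tag{7}$$

under the coupling of Lemma 1. Conversely, (ii) implies (7). Hence *an arbitrary estimate, with no assumption on $s_n$, satisfies* (ii) *if and only if it satisfies* (i) *and* (7).

## 3. Sets of consistency

For $Z\subset\Omega$, let $\mathcal D(Z)$ be the class of densities $g$ with $\Pi(g)\cap Z=\emptyset$. In other words, for each $(z,a,b)\in Z$,

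$$g(x)>a\ \Longrightarrow\ g(x+z)\ge b\qquad\text{for almost all }x.$$

Examples are the densities bounded by a given constant, those with a given Lipschitz constant, and those whose values avoid a given open interval in $(0,\infty)$.

**THEOREM 2.** *Let $\mathcal G$ be a nonempty translation-invariant class of densities.*

(a) *No estimate with $\liminf s_n<1$ is consistent throughout $\mathcal G$.*

(b) *$\mathcal G$ is the set of consistency of a contractive estimate if and only if $\mathcal G=\mathcal D(Z)$ for some $Z\subset\Omega$.*

(c) *For any fixed $\delta>0$, $\mathcal G$ is the set of consistency of an estimate with $\limsup s_n\le1+\delta$ if and only if $\mathcal G$ is closed in $L_1$.*

*In* (b) *and* (c), *the estimate can be chosen equivariant, with $s_n\le1$ and $s_n\le1+\delta$ respectively for all $n$.*

**REMARK 3.** By (c), the constant 1 in Theorem 1 cannot be increased: sensitivity $1+\delta$ permits consistency at the normal densities and nowhere else. By (b), a density $f$ can replace $f^*$ in (v) if and only if $\Pi(f)=\Omega$. Indeed, if $\omega\in\Omega\setminus\Pi(f)$, then $\mathcal D(\{\omega\})$ contains $f$ but not $f^*$. In particular, no bounded density will do. Thus the words "some $f$" in Devroye's theorem cannot be kept for general equivariant contractive estimates.

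**PROOF OF THEOREM 2.** Part (a) follows from (2), applied to two distinct translates. Inequality (2) also shows that $\mathcal C$ is closed when $s_n$ is bounded. If $\mathcal G$ is the set of consistency of a contractive estimate, put $Z=\Omega\setminus\Pi(\mathcal G)$. Then $\mathcal G\subset\mathcal D(Z)$ by definition, and $\mathcal D(Z)\subset\mathcal G$ by Lemmas 3 and 4.

It remains to construct the estimates. Let $K$ be the density proportional to $e^{-|x|}$, put $K_h=h^{-d}K(\cdot/h)$, and let

$$u_n=n^{-1}\sum_iK_h(\cdot-X_i),\qquad h=n^{-1/(2d)}.$$

This estimate is equivariant and has sensitivity at most 1. By Devroye (1983), $E\|u_n-f\|\to0$ for every $f$.

*Construction for* (c). We may assume $\delta\le1$. Fix $z\ne0$, and for a density $u$ put

$$Su=(1-\alpha(u))u+\alpha(u)\tau_zu,\qquad\alpha(u)=\frac\delta2\inf_{g\in\mathcal G}\|u-g\|.$$

Then $\|Su-Su'\|\le\|u-u'\|+2|\alpha(u)-\alpha(u')|\le(1+\delta)\|u-u'\|$. The estimate $Su_n$ is equivariant and converges to $Sf$. Since $\tau_zf\ne f$ and $\mathcal G$ is closed, $Sf=f$ exactly when $f\in\mathcal G$.

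*Construction for* (b). For each $\omega=(z,a,b)\in\Omega$, we first build an equivariant estimate with $s_n\le1$ such that

$$J_n\le3\|u_n-f\|\ \text{ if }\omega\notin\Pi(f),\qquad\liminf_n EJ_n>0\ \text{ if }\omega\in\Pi(f). \tag{8}$$

Suppose that $z\ne0$. Let $\Phi(p,q)=\frac12\min\{(p-a)_+,(b-q)_+\}$, and for integrable $u\ge0$ put

$$Su(x)=u(x)-\Phi(u(x),u(x+z))+\Phi(u(x-z),u(x)).$$

This is one step of a monotone conservative difference scheme. The right side is nondecreasing in each of the three values of $u$, and we have $S0=0$ and $\int Su=\int u$. As in Crandall and Tartar (1980),

$$\int(Su-Su')_+\le\int\{S(u\vee u')-Su'\}=\int(u-u')_+,$$

so $S$ does not increase $L_1$ distances. Now $Sf=f$ exactly when the integrable function $\Phi(f,\tau_zf)$ has period $z$. This means that it vanishes almost everywhere, that is, $\omega\notin\Pi(f)$. Thus $f_n=Su_n$ satisfies (8).

Suppose next that $z=0$ and $a<b$. Let $\rho(s)$ be the distance from $s$ to the complement of $(a,b)$. Let $U$ be the union of the cubes $X_i+[0,n^{-1/d})^d$, and let $L_h$ be the uniform density on the ball of radius $h$ about the origin. With a constant $\theta\in(0,1]$ to be chosen, set

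$$q=\rho(u_n)I_U,\qquad f_n=u_n+\theta(q-L_h*q).$$

Keeping $n$ and $h$ fixed, build this function from zero by inserting the observations one at a time. Inserting $y$ increases $u_n$ by $\kappa=K_h(\cdot-y)/n$. It changes $q$ by an amount between $-\kappa$ and $\kappa+bI_Q$, where $Q$ is the cube at $y$.

This cube has volume $1/n$ and lies within distance $h\sqrt d$ of $y$. The exponential form of $K$ therefore gives $L_h*(\kappa+bI_Q)\le C\kappa$, with $C$ depending only on $d$ and $b$. Take $\theta=1/(1+C)$. Each insertion then adds to $f_n$ a nonnegative function of integral $1/n$. Hence $f_n$ is a density, and $s_n\le1$.

If $\omega\notin\Pi(f)$, then $\rho(f)=0$ almost everywhere and $\|q\|\le\|u_n-f\|$. This gives the first part of (8).

For the second part, let $\xi=(n^{-1/d},0,\dots,0)$. As $\|q\|\le1$,

$$\theta\|\tau_\xi q-q\|\le2\|f_n-u_n\|+\|\tau_\xi L_h-L_h\|,$$

and the last term tends to zero. On the other hand,

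$$E\|\tau_\xi q-q\|\ge\int\rho(f(x))\,P(x\in U,\ x+\xi\notin U)\,dx-E\|u_n-f\|.$$

The event in the integrand concerns two disjoint cubes of volume $1/n$ near $x$. At Lebesgue points of $f$, its probability tends to $(1-e^{-f(x)})e^{-f(x)}$. So the right side has a positive limit when $\omega\in\Pi(f)$, and (8) follows.

Finally, let $Z$ be arbitrary. If it is empty, use $u_n$. Otherwise, choose a sequence $\omega_j$ dense in $Z$.

We claim that every profile $\Pi(g)$ is open. If $(z,a,b)\in\Pi(g)$, then $D=\{g>a',\ \tau_zg<b'\}$ has positive finite measure for some $a'>a$ and $b'<b$. For small $\xi$, the set $D\cap(D-\xi)$ has positive measure, and on it $g>a'$ and $\tau_{z+\xi}g<b'$. This proves the claim, and it follows that $\mathcal D(Z)=\bigcap_j\mathcal D(\{\omega_j\})$.

Partition the sample sizes into infinite sets $N_1,N_2,\dots$, and use the estimate built for $\omega_j$ when $n\in N_j$. The first bound in (8) is uniform in $j$. The resulting set of consistency is therefore exactly $\mathcal D(Z)$. □

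## 4. The bandwidth conditions without a bandwidth

Consider the following two properties of an estimate at a density $f$.

(A) For each continuous $\varphi$ with compact support, $\int\varphi f_n\to\int\varphi f$ in probability.

(B) For each $z\in R^d$ and each ball $B$, $\int_B|f_n(x+zn^{-1/d})-f_n(x)|\,dx\to0$ in probability.

For a kernel estimate, $h\to0$ gives (A), and $nh^d\to\infty$ gives (B). Property (B) asks for regularity only at the scale of the distance between neighboring observations. The next theorem shows that, for equivariant estimates of bounded sensitivity, this rules out spurious oscillation at all larger scales.

**THEOREM 3.** *Let the estimate be equivariant, with $S=\sup_ns_n<\infty$, and fix any density $f$. Then $J_n\to0$ in probability if and only if* (A) *and* (B) *hold at $f$. In that case, $P(J_n\ge\varepsilon)\le e^{-rn}$ for all $\varepsilon>0$, all $r<\varepsilon^2/(2S^2)$ and all large $n$.*

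**PROOF OF THEOREM 3.** The necessity of (A) is clear. That of (B) follows from $\|\tau_\xi f_n-f_n\|\le2J_n+\|\tau_\xi f-f\|$. The exponential bound comes from (3).

Assume now (A) and (B), and put $g_n=Ef_n$. We first treat $f_n-g_n$. Fix $R>0$ and a ball $B$. Let $H_n$ be the uniform density on $[0,Rn^{-1/d}]^d$, and let $v_n=H_n*f_n$. By (B) and bounded convergence, $E\int_B|v_n-f_n|\to0$.

By Young's inequality, replacing one observation changes $v_n$ by a function whose squared $L_2$ norm is at most

$$(2S/n)^2\int H_n^2=\frac{4S^2}{nR^d}.$$

The Efron–Stein inequality (Steele, 1986) bounds a variance by half the sum of the mean squared changes caused by resampling each observation. Integrating it over $x$ gives $\int\operatorname{Var}v_n(x)\,dx\le2S^2/R^d$. By the Cauchy–Schwarz inequality,

$$\limsup_nE\int_B|f_n-g_n|\le\{2S^2\lambda(B)/R^d\}^{1/2}.$$

Since $R$ is arbitrary, the left side is zero.

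To treat $g_n-f$, we use a device familiar from the theory of conservation laws (Kruzhkov, 1970). Equivariance gives $ET_n(\tau_zf)=\tau_zg_n$, so (2) implies

$$\|\tau_zg_n-g_n\|\le S\|\tau_zf-f\|\qquad\text{for all }n\text{ and }z.$$

Let $\varphi$ be a continuous density supported in $\{|z|\le\eta\}$. By (A), $\varphi*g_n\to\varphi*f$ pointwise, and hence in $L_1$ by Scheffé's theorem. Therefore

$$\limsup_n\|g_n-f\|\le(S+1)\sup_{|z|\le\eta}\|\tau_zf-f\|,$$

and the right side tends to zero with $\eta$.

We have shown that $E\int_B|f_n-f|\to0$ for every ball $B$. To finish, note that

$$J_n=2\int(f-f_n)_+\le2\int_B|f_n-f|+2\int_{B^c}f.\qquad\square$$

## 5. Two nonlinear estimates

*The total variation estimate.* Let $d=1$, and let $k=k_n$ be an integer with $1\le k<n$. For a finite set $\mathcal X\subset R$, a level $c>0$, and a union $A$ of $N(A)$ disjoint compact intervals, put

$$W_c(A)=\#(\mathcal X\cap A)-c\lambda(A)-kN(A).$$

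The empty set and one-point intervals are allowed. This is a penalized form of the excess mass of Müller and Sawitzki (1991). Let $A_c$ be its largest maximizer, which exists by Lemma 6 below. Define

$$u_{\mathcal X}=\int_0^\infty I_{A_c}\,dc,\qquad f_n=\frac{u_{\{X_1,\dots,X_n\}}}{n-k}. \tag{9}$$

Maximizing $W_c$ at every level is the level-set form of minimizing $\frac12\int u^2-\sum_iu(X_i)+\frac k2\mathrm{TV}(u)$. So (9) is a normalized taut string estimate on the whole line. See Davies and Kovac (2004) and Bassett and Sharpnack (2019) for such estimates and their rates under regularity assumptions.

*The porous medium estimate.* The normal kernel estimate solves the heat equation started at the empirical measure $\mu_n$. Botev, Grotowski and Kroese (2010) use other linear diffusions. We fix $m>1$ and use $\partial_tu=\Delta u^m$ on $R^d$, which smooths more where the density is high.

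We need the following standard facts (Pierre, 1982; Bénilan and Crandall, 1981; Vázquez, 2007). Every finite positive measure $\nu$, of mass $M$, is the initial trace of a unique nonnegative weak solution $S_t\nu$, $t>0$. This solution has integral $M$, is increasing in $\nu$, and commutes with translations. With $\beta=1/\{d(m-1)+2\}$ and $C=C(d,m)$,

$$\sup_xS_t\nu(x)\le CM^{2\beta}t^{-d\beta},\qquad\|\Delta(S_t\nu)^m\|\le CM/t, \tag{10}$$

where the last norm is the total variation of a measure. The estimate is

$$f_n=S_{t_n}\mu_n,\qquad t_n>0. \tag{11}$$

**THEOREM 4.** *The estimate* (9) *is consistent for every density if and only if*

$$k_n/n\to0\quad\text{and}\quad k_n\to\infty.$$

*For each $m>1$ and $d\ge1$, the estimate* (11) *is consistent for every density if and only if*

$$t_n\to0\quad\text{and}\quad nt_n^{d/2}\to\infty.$$

*Under these conditions, both estimates satisfy statement* (iv) *of Theorem 1. In each case, the second condition is necessary for consistency at even one density.*

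**LEMMA 6** (Properties of the total variation estimate). *The largest maximizer $A_c$ exists, decreases in $c$, increases in $\mathcal X$, and has at most $\#\mathcal X/k$ components. The function $u_{\mathcal X}$ vanishes outside the convex hull of $\mathcal X$. With $\Psi(c)=\max W_c$,*

$$\int_c^\infty\lambda(A_s)\,ds=\Psi(c),\qquad\int u_{\mathcal X}=(\#\mathcal X-k)_+.$$

**PROOF OF LEMMA 6.** A component whose endpoints are not both in $\mathcal X$ can be shrunk or deleted with a strict gain. So there are finitely many candidates for a maximizer, all inside the convex hull of $\mathcal X$. Each component of a maximizer contains at least $k$ points, since otherwise deleting it would be a gain.

The identity $N(A\cup A')+N(A\cap A')=N(A)+N(A')$ implies the same identity for $W_c$. Let $\mathcal X\subset\mathcal X'$ and $c\ge c'$, with criteria $W,W'$ and respective maximizers $A,A'$. As $W'-W$ is an increasing set function,

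$$W'(A\cup A')-W'(A')=W'(A)-W'(A\cap A')\ge W(A)-W(A\cap A')\ge0.$$

Thus $A\cup A'$ maximizes $W'$. This proves both the existence of a largest maximizer and its monotonicity.

The function $\Psi$ is continuous and piecewise linear, with slope $-\lambda(A_c)$. It vanishes for large $c$ because $k\ge1$, and $\Psi(0+)=(\#\mathcal X-k)_+$. Integration gives the two formulas. □

**LEMMA 7** (Clusters prevent consistency). *Fix $0<\rho\le R$, $\gamma>0$ and an integer $j\ge1$. Partition $R^d$ into cubes $Q$ of side $Rn^{-1/d}$, and let $Q'$ be the concentric cube of side $\rho n^{-1/d}$. Suppose that, along a subsequence, $\int_Qf_n\ge\gamma/n$ whenever $Q'$ contains at least $j$ observations. Then the estimate is inconsistent at every $f$ with $\lambda\{0<f<\gamma/R^d\}>0$.*

**PROOF OF LEMMA 7.** Along the subsequence,

$$EJ_n\ge\sum_QP\{n\mu_n(Q')\ge j\}\Big(\frac\gamma n-\int_Qf\Big)_+.$$

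Write the sum as an integral over $x$, with $Q$ the cube containing $x$. By Lebesgue's differentiation theorem and Fatou's lemma, its lower limit is at least

$$R^{-d}\int P\{\mathrm{Poisson}(\rho^df(x))\ge j\}\,(\gamma-R^df(x))_+\,dx>0.\qquad\square$$

**PROOF OF THEOREM 4.** Both estimates are equivariant. For sufficiency we verify contractivity, (A) and (B) at an arbitrary $f$. Theorems 3 and 1 then give (iv).

*Sufficiency for* (9). Write $u=(n-k)f_n$. By Lemma 6, deleting one observation removes from $u$ a nonnegative function of integral 1. Hence $s_n\le n/(n-k)\to1$.

Deleting all observations outside an interval $I$ shows that

$$\int_Iu\ge n\mu_n(I)-k. \tag{12}$$

Apply this to a half-line and to its complement. Since $k/n\to0$, the distribution function of $f_n$ is uniformly within $o(1)$ of the empirical one, and (A) follows.

For (B), fix $L>0$ and split the integral in (9) at $c=Ln$. Lemma 6 gives

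$$\|\tau_{z/n}u-u\|\le2L|z|n/k+2\Psi(Ln).$$

An interval containing $j\ge1$ observations contributes to $W_c$ at most $\sum(1-cD)$, where the sum runs over the $j-1$ spacings $D$ between them. So $\Psi(Ln)$ is at most the number of spacings shorter than $1/(Ln)$. Consequently,

$$\frac{E\Psi(Ln)}n\le\int f(x)\min\Big\{1,\ n\int_{|y-x|\le1/(Ln)}f(y)\,dy\Big\}\,dx\ \longrightarrow\ \int f\min\{1,2f/L\}.$$

Let $n\to\infty$, using $k\to\infty$, and then let $L\to\infty$. This proves (B).

*Necessity for* (9). If $k_n\not\to\infty$, then $k_n$ equals a constant $k$ along a subsequence. By (12), Lemma 7 applies with $j=k+1$, $\gamma=1$ and $\rho=R$ arbitrarily small. So the estimate is inconsistent at every $f$.

If $k_n/n\not\to0$, then along a subsequence all the sets $A_c$ have at most $L$ components, for a fixed integer $L$. Let $f$ be uniform on $A=\bigcup_{i=0}^L[2i,2i+1]$. A set with at most $L$ components either misses one of these intervals or covers a gap between two of them. Its symmetric difference with $A$ thus has measure at least 1. Integrating over levels gives $J_n\ge1/(L+1)$.

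*Sufficiency for* (11). Since $S_t$ preserves order and mass, $s_n\le1$. For smooth $\varphi$ with compact support, the weak form of the equation and the first bound in (10) yield

$$\Big|\int\varphi\,S_t\nu-\int\varphi\,d\nu\Big|=\Big|\int_0^t\!\!\int(S_s\nu)^m\Delta\varphi\,dx\,ds\Big|\le CM(M^{m-1}t)^{2\beta}\sup|\Delta\varphi|. \tag{13}$$

Here we used $1-d\beta(m-1)=2\beta$. Taking $\nu=\mu_n$ and $t=t_n\to0$ proves (A) for smooth $\varphi$. Uniform approximation extends it to continuous $\varphi$.

For (B), choose $h=h_n$ with $nh^d\to\infty$ and $h^2/t_n\to0$. This is possible because $nt_n^{d/2}\to\infty$. Put $w=f_n^m$ and $v=(K_h*w)^{1/m}$, with $K$ as in Section 3.

By Green's formula, the mean of $w$ over spheres of radius $\rho$ differs from $w$ by at most $\rho^2\|\Delta w\|/(2d)$ in $L_1$. As $K$ is radial, (10) gives

$$\int|f_n-v|^m\le\|w-K_h*w\|\le Ch^2/t_n\to0.$$

Thus $f_n-v\to0$ in $L_1$ on every ball, uniformly over samples. The exponential form of $K$ also gives $|\tau_\xi v-v|\le(e^{|\xi|/h}-1)v$. For $\xi=zn^{-1/d}$ we have $|\xi|/h\to0$, and (B) follows.

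*Necessity for* (11). If $t_n\not\to0$, then by (10) the estimates are uniformly bounded along a subsequence. They cannot converge to an essentially unbounded density.

Finally, suppose that $nt_n^{d/2}$ is bounded along a subsequence. In Lemma 7 take $\rho=1$ and $R\ge2$. Choose a smooth $\varphi$ with $I_{Q'}\le\varphi\le I_Q$ and $\sup|\Delta\varphi|\le Cn^{2/d}/R^2$. If $Q'$ contains at least $j$ observations, let $\nu\le\mu_n$ put mass $1/n$ on each of $j$ of them. Monotonicity and (13) give

$$\int_Qf_n\ge\int\varphi\,S_{t_n}\nu\ge\frac jn\Big(1-\frac{Cj^{2\beta(m-1)}}{R^2}\Big),$$

with $C$ independent of $n$, $j$ and $R$. We may therefore take $R=C'j^{\beta(m-1)}$, for a large constant $C'$, and $\gamma=j/2$. Then $\gamma/R^d$ is a constant multiple of $j^{2\beta}$, which can be made arbitrarily large. By Lemma 7, the estimate is inconsistent at every density. □
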